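\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\starset}{star}
\newcommand\R{\mathbb{R}}
\newcommand\ba{\mathbf{a}}
\newcommand\bb{\mathbf{b}}
\newcommand\be{\mathbf{e}}
\newcommand\bp{\mathbf{p}}
\newcommand\bt{\mathbf{t}}
\newcommand\bu{\mathbf{u}}
\newcommand\bv{\mathbf{v}}
\newcommand\bx{\mathbf{x}}

\title{How to Compare Two Stars:\\ Short Proofs for the VC Dimension of Starshaped Polyhedral Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit the theorem of Brandenburg and Jochemko that the starshaped polyhedral classifiers on a simplicial fan with $n$ rays have VC dimension exactly $n$. We prove it from a single identity, obtained by comparing two stars that label the data in opposite ways. The proof needs no auxiliary result on half-spaces, and it avoids the sign normalization in the classical argument for linear classes. We also give a self-contained proof of their second VC bound, in which the center of the star may move. For a fan in $\R^d$ with $k$ maximal cones, this proof improves the bound from $O(d^2\log_2(d)\,k\log_2(k))$ to $O(k+d\log_2 k)$.
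\end{abstract}

\section{Introduction}

We study how many points can be labeled arbitrarily by starshaped polyhedral sets on a fixed simplicial fan. This number, the \emph{VC dimension} \citep{VC}, governs the amount of data needed to learn such a set. The model was introduced by \citet{BJ}, whose main result on its expressivity (their Theorem~3.1) is that the VC dimension is the number $n$ of rays of the fan. Their proof reduces the claim to a proposition on half-spaces in $\R^n$. That proposition is proved by projecting to $\R^{n-1}$, forming a Radon partition, lifting the common point of the two convex hulls in two ways, and comparing the heights of the lifts.

A shorter route is classical. For an $n$-dimensional vector space $\mathcal F$ of real functions and a fixed function $g$, the sets $\{f>g\}$ with $f\in\mathcal F$ have VC dimension $n$ by \citet{WD}; see also \citet[Theorem~2.1]{Johnson}, and \citet{Bhusal} for a recent treatment of restricted families of half-spaces. The standard proof of this fact labels the points by the signs of a suitably oriented linear relation. Specialized to stars, it is the simplest earlier proof that we know, and we use it as our benchmark.

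When the star may also be translated, the classifier no longer depends linearly on its parameters. Here \citet[Theorem~4.9]{BJ} treat a star as a union of $k$ simplices in $\R^d$, and obtain the bound $O(d^2\log_2(d)\,k\log_2(k))$ by citing \citet{Kupavskii} for simplices and \citet{Blumer} for unions. Arbitrary simplices do have VC dimension of order $d^2\log_2 d$ \citep{CMK,KK}. The simplices of a star are much more rigid, since all facets through the center have prescribed directions.

\subsection{Our contributions}

In this article, we prove both VC bounds at full strength from the definitions. None of the works above is used in the proofs.

\paragraph{Stars with a fixed center.}
We subtract the functions of two stars that realize \textbf{opposite labelings}. The threshold cancels and the difference is nonzero at every data point, so one identity shows that shattered points have \textbf{linearly independent} coordinate vectors. Labeling by the signs of a relation is the classical idea described above. Playing a labeling against its opposite is also an old device, used for Euclidean balls by \citet{Dudley}. Our observation is that the two together leave nothing to normalize.

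\paragraph{Stars with a moving center.}
We apply one elementary \textbf{counting inequality} twice, first to the center and then to the shape. This replaces the results on simplices and unions, including the Sauer--Shelah lemma behind the latter, and it gives a \textbf{stronger bound}. The inequality comes from Schl\"afli's recursion for hyperplane arrangements (see \citealp{Cover}), with the usual generating-function estimate for binomial sums built into the induction. Dividing the possible centers into regions and counting linear classifiers on each is a known strategy, used for $\ell^1$-balls by \citet{Bhusal}.

\subsection{Limitations}

For a fixed center, the classical argument is already only a few lines long. Our saving over it is therefore modest, and Section~\ref{sec:fixed} says exactly which steps disappear. For a moving center, we do not claim the optimal dependence on $d$. The general theorem of \citet{GJ}, which rests on Warren's bound from real algebraic geometry, gives $O(n\log_2 k)$, and this is smaller than our bounds for some fans. The results of \citet{BJ} on loss functions are not treated here.

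\section{Description of the model}\label{sec:model}

\subsection{Fans and stars}

We keep the notation of \citet{BJ}. Background on cones and fans can be found in \citet{Ziegler}.

\begin{definition}
A \emph{simplicial fan} in $\R^d$ is a finite family of cones, each generated by linearly independent vectors, which is closed under taking faces and in which any two cones meet in a common face. Its \emph{generators} $\bv_1,\dots,\bv_n$ are nonzero vectors, one chosen on each ray. The fan is \emph{complete} if its $d$-dimensional cones, called \emph{maximal}, cover $\R^d$.
\end{definition}

Throughout, $\Delta$ is a complete simplicial fan, as in \citet{BJ}. A point $\bx\in\R^d$ is a unique positive combination of the generators of the smallest cone containing it. Let $[\bx]\in\R^n$ be the vector of these coefficients, with zeros for all other generators. In particular, $[\bv_j]$ is the unit vector $\be_j$. For $\ba\in\R^n_{>0}$ put
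\[
f_\ba(\bx)=\langle[\bx],\ba\rangle,
\qquad
\starset(\ba)=\{\bx\in\R^d: f_\ba(\bx)\le 1\}.
\]

\subsection{Classifiers and shattering}

The classifier $c_\ba$ gives the label $0$ to the points of $\starset(\ba)$ and the label $1$ to all other points. We write $S^\Delta=\{c_\ba:\ba\in\R^n_{>0}\}$. Moving the center to $\bt\in\R^d$ gives the classifier $c_{\ba,\bt}(\bx)=c_\ba(\bx-\bt)$.

\begin{definition}
A family of classifiers \emph{shatters} the points $\bx^{(1)},\dots,\bx^{(m)}$ if it produces all $2^m$ labelings of them. Its \emph{VC dimension} is the supremum of the sizes of the sets that it shatters.
\end{definition}

\section{Expressivity of the parameter space}\label{sec:fixed}

In this section the center stays at the origin. All proofs are given in Appendix~\ref{app:proofs}.

\begin{theorem}[{\citealp[Theorem~3.1]{BJ}}]\label{th:fixed}
If $\Delta$ has $n$ generators, then $S^\Delta$ has VC dimension exactly $n$.
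\end{theorem}

The generators are shattered, so the content lies in the upper bound. For comparison, here is the classical argument in the shortest form that we know. Suppose that shattered points satisfy a nontrivial relation $\sum_i\mu_i[\bx^{(i)}]=\mathbf 0$.
\begin{itemize}
\item[(i)] Replace $\mu$ by $-\mu$, if necessary, so that $\sum_i\mu_i\ge0$.
\item[(ii)] Deduce that some $\mu_i$ is positive.
\item[(iii)] Take a star that excludes exactly the points with $\mu_i>0$. The sum $\sum_i\mu_i(f_\ba(\bx^{(i)})-1)$ has nonnegative terms, one of which is positive by (ii). But it equals $-\sum_i\mu_i$, contradicting (i).
\end{itemize}
Step (i) controls the term left over by the threshold, and step (ii) deals with points on the boundary of the star. The orientation of $\mu$ really matters in this argument, as Example~\ref{ex:orientation} shows.

Our proof has neither step. It replaces the constant $1$ in (iii) by $f_\bb(\bx^{(i)})$, where $\bb$ realizes the opposite labeling. No term is then left over, and every difference is nonzero. The only cost is that the definition of shattering is invoked twice.

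The proof applies unchanged if parameters $\ba\ge\mathbf 0$ are admitted, or if the fan is not complete and the classifiers are defined on the union of its cones.

\section{Expressivity of the generalized parameter space}\label{sec:moving}

We now let the shape $\ba$ and the center $\bt$ vary together. The vectors $[\bx^{(i)}-\bt]$ change with $\bt$, so we count labelings instead of using a fixed relation.

\subsection{Patterns of affine functions}

\begin{definition}
A \emph{pattern} of real functions $g_1,\dots,g_m$ on a set $E$ is a set of the form $\{i: g_i(\bu)>0\}$ with $\bu\in E$.
\end{definition}

\begin{proposition}\label{prop:count}
For every $s\ge1$, any $m$ affine functions on a real affine space of dimension at most $r$ have at most $s^r(1+1/s)^m\le s^re^{m/s}$ patterns.
\end{proposition}

The logarithm of this bound is affine in $m$. As a result, the usual step of solving an inequality between $m$ and $\log m$ does not arise.

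\subsection{Varying the center and the shape}

The center alone decides which cone contains each data point. Once these cones are known, the translation contributes just one offset per cone. Applying Proposition~\ref{prop:count} to each of these two stages gives the following.

\begin{theorem}\label{th:moving}
If $\Delta$ has $n$ generators and $k$ maximal cones, then the VC dimension of $\{c_{\ba,\bt}:\ba\in\R^n_{>0},\ \bt\in\R^d\}$ is at most
\[
6(n+k)+2d\log_2(6dk).
\]
\end{theorem}

Each maximal cone has $d$ generators, so $n\le dk$ and the bound is $O(dk+d\log_2 d)$. This already implies the bound $O(d^2\log_2(d)\,k\log_2(k))$, for $d\ge2$, of \citet[Theorem~4.9]{BJ}. A little more care gives sharper forms.

\begin{corollary}\label{cor:orders}
The VC dimension in Theorem~\ref{th:moving} is at least $n$. It is both $O(k+d\log_2 k)$ and $O(dn)$, with absolute constants. In particular, it is $\Theta(n)$ in every fixed dimension.
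\end{corollary}

\section{Conclusion}

For stars with a fixed center, comparing two opposite labelings determines the VC dimension. For stars with a moving center, one induction on hyperplanes shows that translations increase it by a factor of at most $O(d)$. We have not determined the exact order of this increase for a given fan in high dimension.

\appendix

\section{Examples}

\begin{example}[One labeling is not enough]\label{ex:orientation}
Let $\Delta$ be the fan of the four quadrants of $\R^2$, with generators $\pm\be_1,\pm\be_2$. The points
\[
\bx^{(1)}=(1,0),\qquad \bx^{(2)}=(0,1),\qquad \bx^{(3)}=(1,1)
\]
satisfy $\sum_i\mu_i[\bx^{(i)}]=\mathbf 0$ for $\mu=(-1,-1,1)$. The labeling $(0,0,1)$ given by the signs of $\mu$ is realized by $\ba=(1,1,1,1)$. Only the opposite labeling $(1,1,0)$ is impossible. An argument with one labeling must work out which of the two to use, whereas the proof below only needs that they cannot both occur.
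\end{example}

\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{th:fixed}}

\begin{proof}
Since $f_\ba(\bv_j)=a_j$, any labeling $y\in\{0,1\}^n$ of the $n$ generators is realized by $a_j=1+y_j$.

Conversely, let $\bx^{(1)},\dots,\bx^{(m)}$ be shattered, and let $\sum_i\mu_i[\bx^{(i)}]=\mathbf 0$. Choose $\ba$ and $\bb$ so that $\starset(\ba)$ excludes exactly the points with $\mu_i>0$, and $\starset(\bb)$ excludes exactly the others. Then $\delta_i=f_\ba(\bx^{(i)})-f_\bb(\bx^{(i)})$ is positive if $\mu_i>0$ and negative otherwise, so
\[
\sum_i|\mu_i|\,|\delta_i|
\ =\ \sum_i\mu_i\delta_i
\ =\ \Big\langle\sum_i\mu_i[\bx^{(i)}],\ \ba-\bb\Big\rangle
\ =\ 0 .
\]
As no $\delta_i$ is zero, every $\mu_i$ is zero. Thus the vectors $[\bx^{(i)}]\in\R^n$ are linearly independent, and $m\le n$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:count}}

\begin{proof}
We use induction on $m$, for all $r\ge0$ at once. For $m=0$ there is one pattern. Let $m\ge1$. If $g_m$ is constant, it does not increase the number of patterns. Otherwise $H=\{g_m=0\}$ is an affine space of dimension at most $r-1$. Suppose that a pattern of $g_1,\dots,g_{m-1}$ extends in two ways, that is, it occurs at a point with $g_m>0$ and at a point with $g_m\le0$. Then it occurs on the whole segment between these points, and hence on $H$. So the number of patterns is at most the number of patterns of $g_1,\dots,g_{m-1}$ on the whole space plus their number on $H$. By induction, this is at most
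\[
(s^r+s^{r-1})(1+1/s)^{m-1}=s^r(1+1/s)^m. \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{th:moving}}

\begin{proof}
For a maximal cone $C$, let $W_C\colon\R^d\to\R^n$ be the linear map with $W_C\bv_j=\be_j$ for the $d$ generators $\bv_j$ of $C$. A point $\bx$ lies in $C$ if and only if the corresponding $d$ coordinates of $W_C\bx$ are nonnegative, and in that case $[\bx]=W_C\bx$.

Let $\bx^{(1)},\dots,\bx^{(m)}$ be shattered. Order the maximal cones and, given $\bt$, let $C_i$ be the first one that contains $\bx^{(i)}-\bt$. The tuple $(C_1,\dots,C_m)$ is determined by the pattern of the $mdk$ affine functions
\[
\bt\mapsto\big(W_C(\bt-\bx^{(i)})\big)_j
\qquad (1\le i\le m,\ \ C\text{ maximal},\ \ \bv_j\in C)
\]
on $\R^d$. By Proposition~\ref{prop:count} with $s=6dk$, at most $(6dk)^de^{m/6}$ tuples occur.

Fix one tuple. For every $\bt$ that produces it and every $\ba$,
\[
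f_\ba(\bx^{(i)}-\bt)-1=\langle W_{C_i}\bx^{(i)},\ba\rangle-u_{C_i}-1,
\qquad\text{where } u_C=\langle W_C\bt,\ba\rangle .
\]
The right-hand sides are $m$ fixed affine functions of $(\ba,\bu)\in\R^{n+k}$, and their pattern is the set of indices labeled $1$. By Proposition~\ref{prop:count} with $s=6$, the tuple accounts for at most $6^{n+k}e^{m/6}$ labelings. Therefore
\[
2^m\le(6dk)^d\,6^{n+k}\,e^{m/3}.
\]
Since $e^2<8$, we have $e^{m/3}\le2^{m/2}$. Taking logarithms gives $m/2\le d\log_2(6dk)+3(n+k)$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:orders}}

\begin{proof}
The lower bound follows from Theorem~\ref{th:fixed} by taking $\bt=\mathbf 0$.

We next check that $n\le k$. Let $F$ be a facet of a maximal cone $C$, and let $\bp$ lie in the relative interior of $F$. The point $\bp$ is a limit of points outside $C$, and the finitely many maximal cones are closed and cover $\R^d$. Hence $\bp$ lies in a maximal cone $C'\ne C$. The intersection $C\cap C'$ is a proper face of $C$ containing $\bp$, so it equals $F$. Distinct facets of $C$ thus give distinct cones $C'$. A generator of $C$ lies in $d-1$ facets of $C$, and so in at least $d$ maximal cones. Counting incidences between generators and maximal cones gives $dn\le dk$. As $d\le n\le k$ and $k\ge2$, the bound of Theorem~\ref{th:moving} is $O(k+d\log_2k)$.

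Finally, each $u_C$ in the proof of Theorem~\ref{th:moving} is a fixed linear combination of the $dn$ products $a_jt_l$. Thus $(\ba,\bu)$ stays in a linear subspace of dimension at most $n+dn$. Applying Proposition~\ref{prop:count} on this subspace gives the bound $6(n+dn)+2d\log_2(6dk)$. Since $d\le n$ and $k\le2^n$, this is $O(dn)$.
\end{proof}

\end{document}
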